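# The limits of norm continuity for nonmonotone equilibrium problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dinh, Thanh, Tuyen and Chen proved that a linesearch projection algorithm converges strongly for equilibrium problems with a Minty solution, when the bifunction is strongly weakly continuous and is convex in its second variable, with subgradients bounded on bounded sets. We show that norm continuity can replace their continuity assumption if and only if the feasible set is locally compact. On every other closed convex set, for any starting point and parameters, the algorithm can converge to a nonsolution of a convex minimization problem. On the same sets, no method that evaluates the sections of the bifunction can guarantee a small proximal residual, however long it runs. If the space is infinite dimensional and the feasible set contains a ball, this lower bound holds even for gradients of Gâteaux differentiable strongly convex functions. On the unit balls of $\ell^p$ in $\ell^2$, $1<p<2$, it separates nonmonotone from monotone variational inequalities.

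**Keywords** Nonmonotone equilibrium problem · Armijo linesearch · Demicontinuity · Lower bound

**Mathematics Subject Classification** 90C33 · 47J20 · 65K15 · 90C60

## 1 Introduction

Throughout, $\mathbb H$ is a real Hilbert space, and the arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. A nonempty closed convex set $\Omega$ lies in an open convex set $\Theta\subset\mathbb H$, and $f:\Theta\times\Theta\to\mathbb R$ vanishes on the diagonal. The equilibrium problem $\mathrm{EP}(\Omega,f)$ [4] and its Minty counterpart have the solution sets

$$S_E=\{x\in\Omega: f(x,y)\ge0\ \ \forall y\in\Omega\},\qquad S_M=\{x\in\Omega: f(y,x)\le0\ \ \forall y\in\Omega\}.$$

Variational inequalities correspond to $f_F(x,y)=\langle F(x),y-x\rangle$.

Projection methods can solve $\mathrm{EP}(\Omega,f)$ without monotonicity when $S_M\neq\emptyset$. In $\mathbb R^n$ they rely on ordinary continuity (see [7, 14] for variational inequalities). In Hilbert spaces, the methods of [10, 11, 15] require joint weak continuity, which fails even for $f_F$ with $F$ the identity. Dinh, Thanh, Tuyen and Chen [12] removed this requirement. Writing $\partial_2f(x,y)$ for the subdifferential of $f(x,\cdot):\Theta\to\mathbb R$ at $y$, their assumptions are the following.

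- **(A1)** $f$ is norm continuous on $\Omega\times\Omega$.
- **(A1′)** $f(x^k,y^k)\to f(x,y)$ whenever $x^k\to x$ and $y^k\rightharpoonup y$ in $\Omega$.
- **(A2)** For $x\in\Omega$, $f(x,\cdot)$ is convex and subdifferentiable on $\Omega$, and $\partial_2f$ is bounded on bounded subsets of $\Omega\times\Omega$.

For Lipschitz-type bifunctions they use (A1). For general bifunctions they use the stronger condition (A1′) and the following scheme, which is Algorithm 4 of [12].

**Algorithm DTTC.**

*Initialization.* Fix $x^0=x^g\in\Omega$, $\mu\in(0,1)$, $\{\gamma_k\}\subset[\alpha,\beta]\subset(0,\infty)$, and a sequence $\{\eta_m\}\subset(0,1)$ strictly decreasing to $0$.

*Step 1.* Let $y^k$ minimize $\gamma_kf(x^k,\cdot)+\frac12\|\cdot-x^k\|^2$ over $\Omega$. Stop if $y^k=x^k$.

*Step 2.* Let $z^k$ be the first of the points $z=x^k+\eta_m(y^k-x^k)$, $m=0,1,\dots$, such that
$$f(z,x^k)-f(z,y^k)\ge\frac{\mu}{\gamma_k}\|y^k-x^k\|^2.\tag{1}$$

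*Step 3.* With $w^k\in\partial_2f(z^k,x^k)$, put $T_k=\{x:\langle w^k,x-x^k\rangle+f(z^k,x^k)\le0\}$. Let $\Omega_k$ be the intersection of $\Omega$ with a half-space farthest from $x^k$ among $T_0,\dots,T_k$, and let $u^k=P_{\Omega_k}(x^k)$.

*Step 4.* Put $x^{k+1}=P_{\Pi_k\cap\Sigma_k\cap\Omega}(x^g)$, where
$$\Pi_k=\{x:\|x-u^k\|\le\|x-x^k\|\},\qquad \Sigma_k=\{x:\langle x-x^k,x^g-x^k\rangle\le0\}.$$

Theorem 3 of [12] states that under (A1′), (A2) and $S_M\ne\emptyset$, the iterates converge strongly to a point of $S_E$ (or stop at one). Its proof makes the proximal residual $\|x^k-y^k\|$ small along a subsequence.

It is natural to ask whether (A1) would suffice here too, either for this algorithm or for another one that reduces the residual. For $f_F$, condition (A1) holds as soon as $F$ is demicontinuous, that is, norm-to-weak continuous. This is the classical setting of monotone operator theory, and it includes the gradients of continuous Gâteaux differentiable convex functions. Our answers are as follows.

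- If $\Omega$ is not locally compact, Algorithm DTTC can converge to a nonsolution under (A1), (A2) and $S_M\neq\emptyset$, even for the gradient of a convex function. No choice of $x^g$, $\mu$, $\{\gamma_k\}$ or $\{\eta_m\}$ prevents this (Theorem 1).
- On the same sets and under the same assumptions, no method that evaluates sections $f(x,\cdot)$ can guarantee a small residual (Theorem 2). Local compactness is the exact threshold for both questions (Theorem 3).
- If $\dim\mathbb H=\infty$ and $\Omega$ contains a ball, the residual bound holds for strongly convex minimization (Theorem 4). On the unit ball of $\ell^p$ in $\ell^2$, $1<p<2$, it does not extend to monotone demicontinuous mappings (Theorem 5).

The closest negative results we know concern nondifferentiable functions. Wolfe [16] showed that steepest descent can jam at a kink, and Zhang et al. [17] showed that small generalized gradients of Lipschitz functions cannot be guaranteed in finite time. Our potentials are Gâteaux differentiable everywhere, and our bifunctions are jointly continuous. On the positive side, Bauschke, Chen and Wang [2] treat demicontinuous gradients by a projection method that uses a known target level and no linesearch. The device of bringing in a new direction at each step goes back to Nemirovsky and Yudin [13].

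Section 2 contains the counterexample and the lower bounds. Section 3 treats particular feasible sets.

## 2 Main results

Let $\mathcal C(\Omega)$ be the class of bifunctions satisfying (A1), (A2) and $S_M\neq\emptyset$. For $x\in\Omega$ and $\gamma>0$, let $y_\gamma(x)$ minimize $\gamma f(x,\cdot)+\frac12\|\cdot-x\|^2$ over $\Omega$. The *residual* is $R_\gamma(x)=\|x-y_\gamma(x)\|$, and we write $R=R_1$. Strong convexity of the subproblem gives
$$R_\gamma(x)^2\le-\gamma f(x,y_\gamma(x)).\tag{2}$$

We call $F:\mathbb H\to\mathbb H$ *admissible* if it is demicontinuous and bounded on bounded sets. We call $\varphi:\mathbb H\to\mathbb R$ a *potential* if it is convex, Lipschitz on bounded sets and Gâteaux differentiable everywhere.

**Lemma 1**

(a) *If $F$ is admissible, then $f_F$ satisfies (A1) and (A2), $S_M\subset S_E$, and for distinct $x,y\in\Omega$,*
$$R_\gamma(x)\ge\min\{1,\gamma\}\,\frac{\langle F(x),x-y\rangle}{\|x-y\|+\|F(x)\|}.\tag{3}$$

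(b) *If $\varphi$ is a potential, then $F=\nabla\varphi$ is admissible and monotone, and $S_E=S_M=\arg\min_\Omega\varphi$.*

*Proof* (a) The inner product of a weakly and a strongly convergent sequence converges, which gives (A1). Since $\partial_2f_F(x,y)=\{F(x)\}$, (A2) holds. If $x\in S_M$ and $y\in\Omega$, then $\langle F(x+t(y-x)),y-x\rangle\ge0$ for $0<t\le1$. Letting $t\to0$ shows that $x\in S_E$.

The point $x^+=y_\gamma(x)$ is the projection of $x-\gamma F(x)$ onto $\Omega$, so
$$\gamma\langle F(x),x^+-y\rangle\le\langle x-x^+,x^+-y\rangle\le R_\gamma(x)\|x-y\|.$$
Adding $\gamma\langle F(x),x-x^+\rangle\le\gamma\|F(x)\|R_\gamma(x)$ yields (3).

(b) The gradient is monotone and bounded on bounded sets. If $x^k\to x$, every weak cluster point of $\nabla\varphi(x^k)$ is a subgradient at $x$, hence equals $\nabla\varphi(x)$. Thus $F$ is admissible. Monotonicity gives $S_E\subset S_M$, and $S_E=\arg\min_\Omega\varphi$ is the first-order optimality condition. $\square$

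The next lemma is our only use of noncompactness in Theorems 1 and 2.

**Lemma 2** *Suppose that $0\in\Omega$ and $\Omega$ is not locally compact. There are $r>0$, $\rho\in(0,1]$ and unit vectors $e,e_0,e_1,\dots$ such that*

(a) *$e_k\perp e$ and $e_k\rightharpoonup0$;*

(b) *$\langle e_j,e_k\rangle>0$ for all $j,k$, and $d(e_k,\operatorname{span}\{e_j:j<k\})\ge\frac14$;*

(c) *$se+te_k\in\Omega$ whenever $0\le s\le r$ and $0\le t\le\rho s$.*

*Proof* Some bounded sequence in $\Omega$ has no strongly convergent subsequence. Hence there are $v_n\in\Omega$ with $v_n\rightharpoonup v\in\Omega$ and $\inf_n\|v_n-v\|>0$. If $v=0$, we replace each $v_n$ by its midpoint with a fixed nonzero point of $\Omega$. So we may assume $v\ne0$.

Put $e=v/\|v\|$, $r=\|v\|/2$ and, for large $n$, $t_n=r/\langle v_n,e\rangle$. Then $t_n\to\frac12$, and for large $n$ we have $t_nv_n=re+g_n\in\Omega$ with $g_n\perp e$. Since $g_n-\frac12(v_n-v)\to0$, we have $g_n\rightharpoonup0$, and $\|g_n\|\ge4\rho r$ for some $\rho\in(0,1]$ and all large $n$. Discard the other indices. The convex set $C=\{d:re+4\rho rd\in\Omega\}$ contains $0$ and the weakly null unit vectors $\hat g_n=g_n/\|g_n\|$.

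Let $d_0=\hat g_{n_0}$ and $d_k=\frac12(d_{k-1}+\hat g_{n_k})$. By induction, $n_k>n_{k-1}$ can be taken so large that $\langle d_k,d_j\rangle>0$ for $j<k$, and that $d_k$ has distance at least $\frac14$ from the span of its predecessors. Then $d_k\in C$ and $\frac14\le\|d_k\|\le1$. The recursion gives $\limsup|\langle d_k,y\rangle|\le\frac12\limsup|\langle d_k,y\rangle|$ for every $y$, so $d_k\rightharpoonup0$.

The vectors $e_k=d_k/\|d_k\|$ satisfy (a) and (b). Since $e_k/4\in C$, the set $\Omega$ contains $0$, $re$ and $re+\rho re_k$, which gives (c). $\square$

We now show that the linesearch can hold the iterates arbitrarily close to the starting point.

**Theorem 1** *Suppose that $\Omega$ is not locally compact, and let $x^g\in\Omega$. There is $r>0$ with the following property. For all parameters $\mu,\{\gamma_k\},\{\eta_m\}$ and every $\varepsilon\in(0,r)$, there is a potential $\varphi$ such that $f=f_{\nabla\varphi}\in\mathcal C(\Omega)$ and $d(x^g,S_E)=r$, while Algorithm DTTC converges strongly to a point $x^*$ with $\|x^*-x^g\|\le\varepsilon$. In particular, $x^*\notin S_E$.*

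*Proof* Translate so that $x^g=0$ and apply Lemma 2. Decreasing $\rho$, we may assume $\mu(1+\rho^2)<1$. Let $n_k\in\operatorname{span}\{e_0,\dots,e_k\}$ be determined by
$$\langle n_k,e_k\rangle=1,\qquad\langle n_k,e_j\rangle=0\quad(j<k).$$
These vectors are orthogonal to $e$ and to each other, and $\|n_k\|\le4$. Hence $n_k\rightharpoonup0$.

We start from
$$\Phi(x)=\frac1{2\beta}(r-\langle x,e\rangle)^2$$
and attach two affine pieces per iteration. The first deflects the search direction, and the second makes long trial steps fail. The pieces are glued by a smooth maximum, as in [1]:
$$M_\delta(a,b)=\max_{0\le t\le1}\{(1-t)a+tb+\delta t(1-t)\}.$$
This function is convex and $C^1$, and its partial derivatives are nonnegative with sum $1$. It lies between $\max\{a,b\}$ and $\max\{a,b\}+\delta/4$, and equals $\max\{a,b\}$ if $|a-b|\ge\delta$.

*Construction.* Put $s_0=0$ and $\varphi_0=\Phi$. Suppose that $0\le s_k<\varepsilon$ and a convex $C^1$ function $\varphi_k\ge\Phi$ are given, with $\varphi_k=\Phi$ near the segment $I_k=\{se:s_k\le s\le r\}$. Set
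$$x^k=s_ke,\qquad c_k=(r-s_k)/\beta.$$
For an integer $m_k\ge1$, put $h_k=\eta_{m_k}\gamma_kc_k$, $\hat h_k=\eta_{m_k-1}\gamma_kc_k$ and
$$z^k=x^k+h_k(e+\rho e_k),\qquad \hat z^k=x^k+\hat h_k(e+\rho e_k).$$
Choose $m_k$ so large that $\varphi_k=\Phi$ at $z^k$ and $\hat z^k$, and
$$\hat h_k\le2^{-k-1}\varepsilon,\qquad \mu(1+\rho^2)<1-\eta_{m_k}.\tag{4}$$
Define
$$\zeta_k=\max_{j\le k}(s_j+h_j),\qquad s_{k+1}=\tfrac12(s_k+\zeta_k).\tag{5}$$
By induction, $s_k<s_{k+1}\le\zeta_k\le h_0+\dots+h_k<\varepsilon$.

The function $\chi_k(h)=c_kh-h^2/(2\beta)$ is strictly increasing on $[0,r-s_k]$, and $0<h_k<\hat h_k\le r-s_k$. Choose $\omega_k$ with $0<\chi_k(h_k)<\omega_k<\chi_k(\hat h_k)$. Let $L_k(x)=\Phi(x^k)-c_k\langle e,x-x^k\rangle$ be the tangent of $\Phi$ at $x^k$, and put
$$A_k=L_k-c_k\rho\langle e_k,\cdot\rangle+\varepsilon_k,\qquad B_k=L_k+\frac{c_k}{\rho}\langle n_k,\cdot\rangle-\omega_k,$$
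$$\varphi_{k+1}=M_{\delta_k}\big(M_{\delta_k}(\varphi_k,A_k),B_k\big).$$

The rest of the proof consists of three statements.

**Statement 1.** *The numbers $\varepsilon_k,\delta_k\in(0,2^{-k})$ can be chosen so that $\varphi_{k+1}=\varphi_k$ near $I_{k+1}$ and at all points $x^j,z^j,\hat z^j$ with $j<k$, and*
$$\varphi_{k+1}(x^k)=A_k(x^k),\qquad\varphi_{k+1}(z^k)=\Phi(z^k),\qquad\varphi_{k+1}(\hat z^k)=B_k(\hat z^k).\tag{6}$$

On the line $\mathbb Re$ and at the points with index $j<k$, we have $B_k=L_k-\omega_k<\Phi$. At $x^k+h(e+\rho e_k)$ we have $B_k-\Phi=\chi_k(h)-\omega_k$. Thus $B_k<\Phi$ at $z^k$, and $B_k>\Phi$ at $\hat z^k$.

Next, $A_k-\varepsilon_k=L_k<\Phi$ on $I_{k+1}$ and at $x^j$ for $j<k$. By Lemma 2(b), $A_k-\varepsilon_k<L_k\le\Phi$ at $z^j$ and $\hat z^j$ for $j\le k$. All these points form a compact set, so $A_k<\Phi$ on it if $\varepsilon_k$ is small. On the other hand, $A_k(x^k)>\Phi(x^k)$.

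Thus at every point in the statement, the required one of $\varphi_k,A_k,B_k$ is strictly the largest. By compactness its margin exceeds $2\delta_k$ if $\delta_k$ is small, and the smooth maximum then equals it nearby. This proves Statement 1 and completes the induction.

**Statement 2.** *The functions $\varphi_k$ increase to a potential $\varphi$.*

By the chain rule, for $k\ge J$,
$$\nabla\varphi_k(x)\in\operatorname{conv}\big(\{\nabla\varphi_J(x)\}\cup\{\nabla A_j,\nabla B_j:J\le j<k\}\big).\tag{7}$$
Taking $J=0$ shows that the $\varphi_k$ are uniformly Lipschitz on bounded sets. Also $\varphi_k(0)=\varphi_1(0)$ for $k\ge1$. So the limit $\varphi$ is finite, convex and Lipschitz on bounded sets.

Let $x^*=(\lim s_k)e$ and $w^*=\nabla\Phi(x^*)$, and let $L_*$ be the tangent of $\Phi$ at $x^*$. The functions $A_k,B_k$ are uniformly Lipschitz and converge pointwise to $L_*$, and their gradients converge weakly to $w^*$. Moreover, $L_*\le\Phi\le\varphi_k\le\varphi$. Fix $x\in\mathbb H$.

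*Case 1: $\varphi(x)>L_*(x)$.* Then $\varphi_J(x)>L_*(x)$ for some $J$. On a fixed neighborhood of $x$ we have $\max\{A_k,B_k\}\le\varphi_J-\delta_k$ for all large $k$. The sequence $\{\varphi_k\}$ is eventually constant there, so $\varphi$ is $C^1$ near $x$.

*Case 2: $\varphi(x)=L_*(x)$.* Every $\varphi_J$ touches its minorant $L_*$ at $x$, so $\nabla\varphi_J(x)=w^*$. Given $d\in\mathbb H$ and $\theta>0$, choose $J$ such that
$$W=\{w:|\langle w-w^*,d\rangle|<\theta\}$$
contains $\nabla A_j$ and $\nabla B_j$ for all $j\ge J$. Choose $t_0>0$ such that $\nabla\varphi_J(x+td)\in W$ for $|t|\le t_0$. By (7), the same holds for every $\varphi_k$ with $k\ge J$. Integrating and letting $k\to\infty$, we obtain
$$|\varphi(x+td)-\varphi(x)-t\langle w^*,d\rangle|\le\theta|t|\qquad(|t|\le t_0).$$
Hence $\varphi$ is Gâteaux differentiable at $x$.

**Statement 3.** *For $F=\nabla\varphi$, Algorithm DTTC generates the points $x^k$ and $z^k$ constructed above.*

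By Statement 1, the equalities (6) hold for $\varphi$. Since $A_k$, $\Phi$ and $B_k$ are minorants of $\varphi$, it follows that
$$F(x^k)=-c_k(e+\rho e_k),\qquad F(z^k)=-\Big(c_k-\frac{h_k}\beta\Big)e,\qquad F(\hat z^k)=-c_ke+\frac{c_k}\rho n_k.$$
Suppose that the algorithm has generated $x^0,\dots,x^k$ and $z^0,\dots,z^{k-1}$. Since $s_k+\gamma_kc_k\le r$, Lemma 2(c) shows that $x^k-\gamma_kF(x^k)\in\Omega$. Thus $y^k=x^k+\gamma_kc_k(e+\rho e_k)\ne x^k$, and (1) reads
$$-\langle F(z),e+\rho e_k\rangle\ge\mu c_k(1+\rho^2).$$
At $\hat z^k$ the left side is $0$. By monotonicity it is nonpositive at all earlier trial points. At $z^k$ it is at least $c_k(1-\eta_{m_k})$, so (4) shows that $z^k$ is the first point accepted.

Consequently $T_k=\{x:\langle x,e\rangle\ge s_k+h_k\}$. The farthest half-space is $\{x:\langle x,e\rangle\ge\zeta_k\}$, and $u^k=\zeta_ke$. Then $\Pi_k=\{x:\langle x,e\rangle\ge s_{k+1}\}\subset\Sigma_k$, so the next iterate is $s_{k+1}e$. This proves Statement 3.

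Finally, $re\in I_k$ for every $k$, so $\varphi(re)=0$. Since $\varphi\ge\Phi\ge0$, Lemma 1 gives
$$re\in S_E=S_M\subset\{x:\langle x,e\rangle=r\}.$$
Hence $d(0,S_E)=r$, whereas $x^k\to x^*$ and $\|x^*\|\le\varepsilon$. $\square$

**Remark 1** All the half-spaces $T_k$ above are parallel. The run is therefore unchanged if Step 3 intersects all of them, as in shrinking projection methods.

The construction uses (5) only through $s_k<s_{k+1}\le\zeta_k$. Taking $s_{k+1}=\zeta_k$ proves Theorem 1 for the updates $x^{k+1}=P_{\Omega_k\cap\Sigma_k}(x^g)$ and $x^{k+1}=u^k$. The first is the formula printed in Step 4 of [12, Algorithm 4], where we read $\Omega_k$ as $\Pi_k$, in line with the other algorithms there. With the second, the newest half-space is always the farthest. Since $\eta_0=1$ is harmless in the proof, the Hilbert space version of the Solodov–Svaiter method [14] fails too.

We turn to arbitrary methods. A *deterministic method* chooses query points $q^0,q^1,\dots$, each as an arbitrary function of the previous answers. The answer to $q$ is the whole section $f(q,\cdot)$, which for $f_F$ amounts to $F(q)$. In Theorem 4 the answer also includes $\varphi(q)$. Points returned as output count as queries. The method *attains small residuals* on $f$ if
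$$\inf\{R(q^i):q^i\in\Omega\}=0.$$
The method may know $\Omega$ and the family of test problems, and it has unlimited time and memory. The model covers proximal subproblems, linesearches and cuts, and in particular all algorithms of [12]. It does not provide exact resolvents, whose evaluation is itself an equilibrium problem.

**Lemma 3** *Consider problems indexed by $\xi$, and pairwise disjoint sets $Z_\xi\subset\mathbb H$. Suppose that for every $x$, the answers at $x$ of all the problems with $x\notin Z_\xi$ form a countable set $V(x)$. Then each deterministic method, run on problem $\xi$, queries a point of $Z_\xi$ for at most countably many $\xi$.*

*Proof* There are only countably many finite histories of the method in which each query $q$ receives an answer from $V(q)$. Let $Q$ be the countable set of queries that follow these histories, including the empty one. If the run on problem $\xi$ enters $Z_\xi$, its first query in $Z_\xi$ belongs to $Q$. Each point of $Q$ lies in at most one $Z_\xi$. $\square$

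**Theorem 2** *Suppose that $\Omega$ is not locally compact. There are $c>0$, a nondegenerate segment $I\subset\Omega$ and admissible mappings $F_a$, $a\in I$, with the following properties.*

(i) *$F_a$ is norm continuous except at $a$, its problem has $S_E=S_M=\{a\}$, and*
$$\langle F_a(x),x-a\rangle\ge\tfrac14\|x-a\|^2\qquad\forall x\in\mathbb H.\tag{8}$$

(ii) *For each deterministic method and all but countably many $a\in I$, every query $q\in\Omega$ made on $F_a$ satisfies $R_\gamma(q)\ge c\min\{1,\gamma\}$ for all $\gamma>0$.*

*Proof* Assume $0\in\Omega$, apply Lemma 2, and let $I=\{\tau e:0\le\tau<r\}$. For $a=\tau e\in I$, put $a^n=2^{-n}r\lfloor2^n\tau/r\rfloor e$. Fix a continuous $\chi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Define
$$G_a(x)=x-\sum_{n\ge0}\chi_n(x)(a^{n+1}-a^n),\qquad\chi_n(x)=\chi\big(2^n\|x-a^n\|/r\big).$$
The series converges uniformly, so $G_a$ is continuous. Write $d=\|x-a\|$.

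**Statement 1.** *We have $\|G_a(x)-(x-a)\|\le d/2$. For fixed $x$, the set $\{G_a(x):a\in I,\ a\ne x\}$ is countable.*

The difference equals $\sum_n(1-\chi_n(x))(a^{n+1}-a^n)$. If it is nonzero, let $n$ be the first index with $\chi_n(x)<1$. The norm of the sum is at most $\|a-a^n\|\le2^{-n}r$, while $d\ge\|x-a^n\|-2^{-n}r>2\cdot2^{-n}r$. This gives the estimate. If $a\neq x$, then $\chi_n(x)=0$ for large $n$. So $G_a(x)$ is determined by $x$ and a finite list of points $a^n$, and there are countably many such lists.

Now let $E(n+t)=(1-t)e_n+te_{n+1}$ for integers $n\ge0$ and $t\in[0,1]$. By Lemma 2, for all $s\geq0$,
$$E(s)\perp e,\qquad\tfrac12\le\|E(s)\|^2\le1,\qquad re+\rho rE(s)\in\Omega,$$
and $E(s)\rightharpoonup0$ as $s\to\infty$. The functions $\sigma_n(x)=\sup_{i\ge n}|\langle e_i,x\rangle|$ are $1$-Lipschitz and decrease pointwise to $0$. Hence the sum in
$$\nu(x,t)=\frac1t+\sum_{n\ge0}\big[1-\chi(4\sigma_n(x)/t)\big]$$
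is locally finite, and $\nu$ is continuous on $\mathbb H\times(0,\infty)$. If $\sigma_n(x)\ge t$, then $\nu(x,t)>n+1$. Therefore $\sigma_n(x)<t$ for $n=\lfloor\nu(x,t)\rfloor$, which implies
$$|\langle E(\nu(x,t)),x\rangle|<t.\tag{9}$$
Define $F_a(a)=0$ and, for $x\ne a$,
$$F_a(x)=G_a(x)-J_a(x),\qquad J_a(x)=E\big(\nu(x,\|G_a(x)\|^2/9)\big).$$

**Statement 2.** *$F_a$ is admissible and satisfies (i).*

Statement 1 gives $d/2\le\|G_a(x)\|\le3d/2$. Thus $F_a$ is well defined, is continuous away from $a$, and satisfies $\|F_a(x)\|\le3d/2+1$. As $x\to a$, we have $G_a(x)\to0$ and $J_a(x)\rightharpoonup0$, so $F_a$ is demicontinuous at $a$. Since $J_a(x)\perp a$, Statement 1 and (9) give
$$\langle F_a(x),x-a\rangle\ge\tfrac12d^2-\tfrac19\big(\tfrac32d\big)^2=\tfrac14d^2.$$
Hence $a\in S_M$ and $S_E\subset\{a\}$. Lemma 1 completes the proof of (i).

**Statement 3.** *There is $c>0$, independent of $a$, such that $R_\gamma\ge c\min\{1,\gamma\}$ on $\Omega\setminus\{a\}$.*

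Put $d_0=\rho/12$. If $d\ge d_0$, take $y=a$ in (3). The quotient there is at least $d^2/(10d+4)\ge d_0^2/(10d_0+4)$.

If $0<d<d_0$, take $y=re+\rho rJ_a(x)\in\Omega$. Then $\|y-a\|\le2r$ and
$$\langle F_a(x),x-y\rangle=\langle F_a(x),x-a\rangle+\langle G_a(x),a-y\rangle+\rho r\|J_a(x)\|^2\ge-3rd+\frac{\rho r}2\ge\frac{\rho r}4.$$
The denominator in (3) is at most $2r+2$, so the quotient is at least $\rho r/(8r+8)$. This proves Statement 3.

For $x\ne a$, the value $F_a(x)$ is a function of $x$ and $G_a(x)$. By Statement 1, Lemma 3 applies with $Z_a=\{a\}$, and (ii) follows from Statement 3. $\square$

**Remark 2** These problems are easy to solve in norm. By (8), the iteration $x^{k+1}=P_\Omega(x^k-\alpha_kF_a(x^k))$ with $\alpha_k=1/(k+1)$ satisfies
$$d_{k+1}^2\le(1-\alpha_k/2)d_k^2+\alpha_k^2(3d_k/2+1)^2,\qquad d_k=\|x^k-a\|,$$
so $x^k\to a$. What Theorem 2 rules out is reaching a point that passes a residual stopping test with small tolerance.

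We can now state exactly when (A1′) may be weakened to (A1).

**Theorem 3** *Fix $\Omega$, a starting point and the parameters of Algorithm DTTC. The following are equivalent.*

(a) *$\Omega$ is locally compact.*

(b) *For every $f\in\mathcal C(\Omega)$, Algorithm DTTC stops at a solution or converges strongly to one.*

(c) *The conclusion of (b) holds for all $f_{\nabla\varphi}\in\mathcal C(\Omega)$ with $\varphi$ a potential.*

(d) *Some deterministic method attains small residuals on every $f\in\mathcal C(\Omega)$.*

*Proof* Assume (a). Each closed bounded subset of $\Omega$ is mapped by a homothety into a compact relative neighborhood of a point of $\Omega$, and so is compact. Weakly convergent sequences in $\Omega$ therefore converge strongly, and (A1) implies (A1′). Now (b) follows from [12, Theorem 3].

To obtain (d), run Algorithm DTTC. If it stops, then $R=0$ at the last iterate by (2). Otherwise $x^k\to x^*\in S_E$. By (2), $R(x^k)\le\|v^k\|$ for $v^k\in\partial_2f(x^k,x^k)$. Hence $\{y_1(x^k)\}$ is bounded, and a subsequence converges strongly to some $\bar y\in\Omega$. Along it, (2) gives $\limsup R(x^k)^2\le-f(x^*,\bar y)\le0$.

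Clearly (b) implies (c). Theorem 1 shows that (c) implies (a), and Theorem 2 shows that (d) implies (a). $\square$

When $\Omega$ has interior points, even strong monotonicity does not make small residuals attainable.

**Theorem 4** *Suppose that $\dim\mathbb H=\infty$ and $\Omega$ contains a ball of radius $2\lambda>0$. There are $1$-strongly convex potentials $\varphi_\xi$, $\xi\in\{-1,1\}^{\mathbb N}$, with the following property. For each deterministic method using values and gradients, and all but countably many $\xi$, every query $q\in\mathbb H$ satisfies $\|\nabla\varphi_\xi(q)\|\ge\lambda/2$, and every query $q\in\Omega$ satisfies*
$$R_\gamma(q)\ge\frac\lambda9\min\{1,\gamma\}\qquad\forall\gamma>0.$$

*Proof* By a translation and the rescaling $\lambda^2\varphi(\cdot/\lambda)$, we may assume that $\lambda=1$ and the ball is centered at $0$. Let $b_1,b_2,\dots$ be orthonormal, and put
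$$a^n=\sum_{i=1}^n\xi_i4^{-i}b_i,\qquad a=\lim_n a^n,\qquad\psi_n(x)=(1+2^{-n})\|x-a^n\|-4^{-n},\qquad\psi=\sup_{n\ge0}\psi_n.$$

**Statement 1.** *The function $\psi$ is convex and $2$-Lipschitz, and $\psi(a)=0$. If $v\ne a$, then $\psi(v)>\|v-a\|$, and $\psi=\max_{n<N}\psi_n$ near $v$ for some $N$.*

Since $\|a-a^n\|\le4^{-n}/3$,
$$(1+2^{-n})\|x-a\|-2\cdot4^{-n}\le\psi_n(x)\le(1+2^{-n})\|x-a\|.$$
This gives all assertions but the last. For the last, choose $N$ with $\psi(v)>(1+2^{-N})\|v-a\|$. The inequality persists near $v$, where it excludes all indices $n\ge N$. This proves Statement 1.

We smooth $\psi$ with an injective operator, following a classical idea from renorming theory [9]. Let $D$ be the self-adjoint operator with $Db_n=2^{-n-1}b_n$ that acts as multiplication by $\frac14$ on $\{b_n:n\geq1\}^\perp$. Define
$$h(x)=\min_{u\in\mathbb H}\Big\{\psi(x-Du)+\tfrac12\|u\|^2\Big\},\qquad\varphi_\xi(x)=h(x)+\tfrac12\|x\|^2.\tag{10}$$

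**Statement 2.** *The function $h$ is Gâteaux differentiable. If $w=\nabla h(x)$, then $\|w\|\le2$, the minimizer in (10) is $u=Dw$, and $w\in\partial\psi(x-D^2w)$.*

The function $h$ is convex and $2$-Lipschitz, and the minimizer $u$ is unique. Take any $w\in\partial h(x)$. For all $x',u'$,
$$\psi(x'-Du')+\tfrac12\|u'\|^2\ge\psi(x-Du)+\tfrac12\|u\|^2+\langle w,x'-x\rangle.$$
The choice $u'=u$ gives $w\in\partial\psi(x-Du)$. The choice $x'=x+D(u'-u)$ shows that $Dw$ is a subgradient of $\frac12\|\cdot\|^2$ at $u$, so $Dw=u$. As $D$ is injective, $\partial h(x)$ is a singleton. For a continuous convex function this implies Gâteaux differentiability [3, Chapter 17]. Thus Statement 2 holds, and $\varphi_\xi$ is a $1$-strongly convex potential.

**Statement 3.** *Lemma 3 applies with $Z_\xi=\{a+D^2w:\|w\|\le2\}$.*

If $x\in Z_\xi$, then $|\langle x,b_n\rangle-\xi_n4^{-n}|\le4^{-n}/2$. So $\xi_n$ is the sign of $\langle x,b_n\rangle$, and the sets $Z_\xi$ are pairwise disjoint.

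If $x\notin Z_\xi$, then $v=x-D^2w\ne a$. By Statement 1, $u$ is a local minimizer in (10) with $\psi$ replaced by $\max_{n<N}\psi_n$, for some $N$. By strong convexity it is the unique global one. Hence $u$, $h(x)$ and $w=D^{-1}u$ are determined by $x$ and a finite initial segment of $\xi$. This leaves countably many possible answers at $x$.

**Statement 4.** *The asserted bounds hold at every $x\notin Z_\xi$.*

Let $d=\|v-a\|$, $b=(v-a)/d$ and $F(x)=\nabla\varphi_\xi(x)=w+x$. Since $\langle w,v-a\rangle\ge\psi(v)\ge d$, we have $\langle w,b\rangle\ge1$. Moreover, $x=db+a+D^2w$, with $\|a\|\le\frac13$ and $\|D^2w\|\le\frac18$. Therefore
$$\|x\|\le d+\tfrac12,\qquad\langle F(x),b\rangle\ge d+\tfrac12,$$
and in particular $\|F(x)\|\ge\frac12$.

The point $y=a-b$ lies in $\Omega$, and $x-y=(d+1)b+D^2w$. Using $\langle w,D^2w\rangle\ge0$, we get
$$\langle F(x),x-y\rangle\ge(d+1)(d+\tfrac12)-\tfrac18(d+\tfrac12)\ge\tfrac12(d+\tfrac78),$$
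$$\|x-y\|+\|F(x)\|\le2d+\tfrac{29}8\le\tfrac92(d+\tfrac78).$$
For $x\in\Omega$, inequality (3) gives the residual bound. Together with Lemma 3, this proves the theorem. $\square$

**Remark 3** Randomization does not help in Theorems 2 and 4. A randomized method is deterministic once its seed is fixed. Draw $a$ uniformly from $I$, or $\xi$ by independent fair signs, independently of the seed. Assume, as usual, that the event of a query entering the hidden set is jointly measurable. For each seed this event is countable, so it has probability zero by Fubini's theorem. Thus, on almost every problem of the family, the lower bounds hold almost surely for all queries.

## 3 Examples

By Theorem 3, the failures above cannot occur in $\mathbb R^n$. Our examples are therefore analytical rather than numerical.

**Example 1.** The Hilbert cube $\{x\in\ell^2:|x_n|\le1/n\ \forall n\}$ is compact, so (A1) suffices on it. The box $\{x\in L^2[0,1]:|x|\le1\text{ a.e.}\}$ is bounded and contains the Rademacher functions, so it is not locally compact. Theorems 1 and 2 apply to it, although its interior is empty.

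**Example 2.** Let $\mathbb H=\ell^2$ and $\Omega=\{x:\|x\|_p\le1\}$ with $1<p\le2$. This closed bounded convex set contains the coordinate vectors, so Theorems 1 and 2 apply for every such $p$. For $p=2$, Theorem 4 applies as well. For $p<2$, monotone problems behave differently.

**Theorem 5** *Let $1<p<2$ and $\Omega=\{x\in\ell^2:\|x\|_p\le1\}$. The method that queries a fixed dense sequence of $\Omega$ attains small residuals on $f_F$ for every monotone admissible $F$. No deterministic method does so for all admissible $F$ with $S_M\neq\emptyset$.*

*Proof* The second assertion follows from Theorem 2. For the first we use two classical facts.

- A variational inequality with a monotone demicontinuous mapping has a solution on each nonempty closed bounded convex set [6].
- If $1<q<\infty$ and a bounded sequence $v^n$ in $\ell^q$ converges coordinatewise to $v$, then $\|v^n\|_q^q-\|v^n-v\|_q^q\to\|v\|_q^q$ [5].

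Let $q>2$ be conjugate to $p$, so that $\|\cdot\|_q\le\|\cdot\|\le\|\cdot\|_p$. Let $M>0$ bound $\|F\|$ on $\Omega$, put $\Omega^\circ=\{x:\|x\|_p<1\}$, and define
$$g(x)=\sup_{y\in\Omega}\langle F(x),x-y\rangle=\langle F(x),x\rangle+\|F(x)\|_q.$$
The term $\langle F(x),x\rangle$ is continuous, and $R^2\le g$ by (2). If the method fails, there is therefore an $\varepsilon>0$ such that $\{x\in\Omega:g(x)\ge2\varepsilon\}$ is dense in $\Omega$. We assume this and derive a contradiction.

**Statement 1.** *If $x\in\Omega^\circ$, $g(x)<\varepsilon$ and $0<\theta\le\varepsilon$, there are $z^n\in\Omega^\circ$ with $z^n\to x$ and $\|F(z^n)-F(x)\|_q\to\theta$.*

The argument is of Brøndsted–Rockafellar type (compare [8]). Choose $x^n\to x$ in $\Omega$ with $g(x^n)\ge2\varepsilon$. For large $n$ we have $\|F(x^n)-F(x)\|_q>\varepsilon$. So some convex combination $u^n=(1-t_n)F(x)+t_nF(x^n)$ satisfies $\|u^n-F(x)\|_q=\theta$.

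Put $\delta_n=\|x^n-x\|^{1/2}>0$. For large $n$, the set $x+\delta_n\Omega$ lies in $\Omega^\circ$. Let $z^n$ solve the variational inequality for $F-u^n$ on this set. Then $z^n\to x$ and
$$\begin{aligned}\delta_n\|F(z^n)-u^n\|_q&\le\langle F(z^n)-u^n,x-z^n\rangle\\&=(1-t_n)\langle F(z^n)-F(x),x-z^n\rangle+t_n\langle F(z^n)-F(x^n),x^n-z^n\rangle\\&\quad+t_n\langle F(z^n)-F(x^n),x-x^n\rangle\\&\le2M\delta_n^2,\end{aligned}$$
because the first two terms of the sum are nonpositive. Hence $\|F(z^n)-u^n\|_q\to0$, which proves Statement 1.

Since $F(z^n)\rightharpoonup F(x)$, these points also satisfy
$$\|F(z^n)\|_q^q\to\|F(x)\|_q^q+\theta^q,\qquad\liminf_n\|F(z^n)\|^2\ge\|F(x)\|^2+\theta^2.\tag{11}$$

**Statement 2.** *There is a point of $\Omega$ at which $\|F\|^2\ge2M^2$.*

As $q>2$, we can choose $N$ so large that $\theta=2M/\sqrt N$ satisfies $(2N)^{1/q}\theta<\varepsilon/3$. Let $v^0$ solve the variational inequality for $F$ on $(1-\delta)\Omega$, where $0<\delta<\min\{1,\varepsilon/(3M)\}$. Then $v^0\in\Omega^\circ$ and $g(v^0)\le\delta M<\varepsilon/3$.

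Given $v^i\in\Omega^\circ$ with $g(v^i)<\varepsilon$, Statement 1 and (11) provide $v^{i+1}\in\Omega^\circ$ such that
$$\|F(v^{i+1})\|_q^q\le\|F(v^i)\|_q^q+2\theta^q,\qquad\|F(v^{i+1})\|^2\ge\|F(v^i)\|^2+\theta^2/2,$$
$$\langle F(v^{i+1}),v^{i+1}\rangle\le\langle F(v^i),v^i\rangle+\varepsilon/(3N).$$
As long as $i+1\le N$, summing these inequalities gives
$$g(v^{i+1})\le g(v^0)+\varepsilon/3+(2N)^{1/q}\theta<\varepsilon.$$
So the construction runs for $N$ steps, and $\|F(v^N)\|^2\ge N\theta^2/2=2M^2$. This proves Statement 2, which contradicts the choice of $M$. $\square$

## 4 Conclusion

Under (A2) and $S_M\ne\emptyset$, the condition (A1′) in [12, Theorem 3] can be weakened to norm continuity exactly on locally compact feasible sets. On all other closed convex sets, the linesearch can fail for a convex minimization problem, and no method based on sections of the bifunction can guarantee small residuals. For monotone admissible mappings, small residuals are attainable on the unit ball of $\ell^p$ in $\ell^2$ when $1<p<2$, and cannot be guaranteed when $p=2$. We have not characterized all feasible sets on which they are attainable in the monotone case.
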